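\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\ov}{\overline}
\newcommand{\pa}{\partial}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bphi}{\boldsymbol\varphi}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\ddiv}{div}

\title{A short uniqueness proof for inverse elastic obstacle scattering\\
with phaseless far field data}
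\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji and Liu proved that a rigid body is determined, at one frequency, by the
phaseless far field data of plane waves superposed with one point source of
three different strengths, provided that an artificial rigid body is added to
the configuration. We give a short proof of this theorem. It does not recover
the phase, and it does not use the uniqueness theorem for phased data. The
artificial body plays no role and can be removed, as Ji and Liu conjectured.
In a supplement, by a separate argument, we also remove it from their variant
with two strengths.

\medskip
\noindent{\bf Keywords:} Navier equation, rigid body, phaseless far field data,
uniqueness, reciprocity.

\medskip
\noindent{\bf AMS subject classifications:} 35R30, 35P25, 74B05, 74J25
\end{abstract}

\section{Introduction}

Elastic waves are used to locate hidden objects in geophysics and in the
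testing of materials. When both amplitude and phase are recorded, the far field
patterns of all plane waves at one frequency determine a rigid body. This was
proved by H\"ahner and Hsiao \cite{HH}; see \cite{GS,HKS,KS} for results with
one type of wave, and \cite{CK} for the acoustic theory.

Often only the amplitude is available. For a single incident plane wave it does
not change when the body is translated, so some interference has to be created.
In acoustics this has been done with pairs of plane waves \cite{XZZ1}, with
superpositions together with a reference ball \cite{XZZ2,ZG}, and, without a
reference ball, with point sources ranging over a surface \cite{SZG}. For
elastic waves, Ji and Liu \cite{JL} superpose the plane waves with one fixed
point source. Their main uniqueness theorem, \cite[Theorem 3.6]{JL}, says that
three strengths of this source suffice to determine a rigid body $\Omega$ in
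the presence of an artificial rigid body $D$. They conjecture that $D$ is
unnecessary.

Their proof, the only one known to us, has four stages. The data give the
interference term between the plane wave and the point source. A study of the
phase functions for the four pairs of wave types then shows that two bodies
with equal data have far field patterns differing by one constant factor. Next,
this factor is shown to be $1$, by a case distinction on the position of $D$.
Finally, the theorem of H\"ahner and Hsiao is applied.

In this work we observe that the value of the factor is irrelevant, and that it
need only be constant for one type of incident wave. Suppose that the scattered
fields of two different bodies are proportional, and evaluate them at a
boundary point of the first body lying outside the second. By reciprocity, the
resulting identity says that a point source at that point has the same
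compressional or shear far field pattern as a field which is regular there.
Rellich's lemma forbids this. This one evaluation replaces the last two stages,
including the H\"ahner--Hsiao theorem, and the second stage shrinks to a few
lines without phase functions.

Several ingredients are borrowed. The use of three strengths and the argument
for Lemma~\ref{lem:source} come from \cite{JL}. Reciprocity is used to make an
unknown factor constant in \cite{JL,XZZ1,XZZ2}. Testing with a singular source
at a boundary point is the idea of Isakov and of Kirsch and Kress \cite{KK},
and its combination with mixed reciprocity is due to Potthast \cite{P}; compare
\cite[Theorem 5.6]{CK}. We assume only standard facts about the direct problem.

Section~\ref{sec:direct} recalls these facts. The theorem of Ji and Liu is
proved in Subsection~\ref{sec:three}. Subsection~\ref{sec:two} is a supplement
on their variant \cite[Theorem 3.8]{JL} and is not needed for the main theorem.
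As in \cite{JL}, we work in two dimensions.

\section{Elastic scattering problems}\label{sec:direct}

Let $\Sp$ be the unit circle and let $\bx^\perp=(-x_2,x_1)^T$. We write
$\grad^\perp=(-\pa_2,\pa_1)^T$ and $\ddiv^\perp\bw=\pa_1w_2-\pa_2w_1$. The dot
product is bilinear. Fix a frequency $\omega>0$, a polarization $\bq\in\Sp$ and
Lam\'e constants with $\mu>0$, $\lambda+2\mu>0$. Put
$k_p=\omega/\sqrt{\lambda+2\mu}$ and $k_s=\omega/\sqrt\mu$. By a
\emph{solution} we mean a solution of the Navier equation
\[
\mu\Delta\bw+(\lambda+\mu)\grad\ddiv\bw+\omega^2\bw=0,
\]
and \emph{radiating} refers to the Kupradze radiation conditions. A
\emph{scatterer} is a nonempty bounded open Lipschitz set $K$, possibly with
several components, whose exterior $K^e=\R^2\setminus\ov K$ is connected.

\subsection{Scattering of plane waves and point sources}

To treat both types of waves at once, let $X$ be the disjoint union of the two
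circles $X_n=\Sp\times\{n\}$, $n=p,s$. With $\hx_p=\hx$ and $\hx_s=\hx^\perp$,
the plane waves are
\[
\be_\xi(\by)=\hx_n\,e^{-ik_n\hx\cdot\by},\qquad \xi=(\hx,n)\in X.
\]
The far field pattern of a radiating solution $\bw$ is the real analytic
function $\bw^\infty:X\to\mathbb C$ defined by
\[
\bw(r\hx)=\sum_{n=p,s}\frac{k_n^2}{\omega^2}\,
\frac{e^{i\pi/4}e^{ik_nr}}{\sqrt{8\pi k_nr}}\,\bw^\infty(\hx,n)\,\hx_n
+O(r^{-3/2}),\qquad r\to\infty.
\]
Other normalizations only multiply the data by known constants. Rellich's lemma
\cite{CK} and analytic continuation, applied to the compressional and shear
parts of $\bw$, give the following.
\begin{itemize}
\item[(R)] Let $\bw$ be a radiating solution in a connected open set $E$ with
bounded complement. If $\bw^\infty=0$ on $X_p$, then $\ddiv\bw=0$ in $E$. If
$\bw^\infty=0$ on $X_s$, then $\ddiv^\perp\bw=0$ in $E$. If $\bw^\infty=0$ on
$X$, then $\bw=0$ in $E$.
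\end{itemize}

With $g_n=\frac i4H_0^{(1)}(k_n|\bx-\by|)$, the Green tensor is
$\bPhi(\bx,\by)=\mu^{-1}g_s\mathbb I+\omega^{-2}\grad\grad^T(g_s-g_p)$. The
point source $\bPhi_\by=\bPhi(\cdot,\by)\bq$ satisfies
\begin{equation}\label{eq:source}
\bPhi_\by^\infty(\xi)=\bq\cdot\be_\xi(\by),\qquad
\ddiv\bPhi_\by=\frac{\bq\cdot\grad g_p}{\lambda+2\mu},\qquad
\ddiv^\perp\bPhi_\by=\frac{\bq\cdot\grad^\perp g_s}{\mu}.
\end{equation}

Let $K$ be a scatterer and let $\ba$ be a solution near $\ov K$. The scattered
field $\ba^{sc}$ is the unique radiating solution in $K^e$, of class $H^1$ on
bounded parts of $K^e$, with trace $-\ba$ on $\pa K$; see \cite{Ku,LWWZ}. We put
\[
f(\xi,\eta)=(\be_\eta^{sc})^\infty(\xi),\qquad \xi,\eta\in X.
\]
The usual and the mixed reciprocity relations read
\begin{equation}\label{eq:rec}
f(\xi,\eta)=f(\eta,\xi),\qquad
\bq\cdot\be_\eta^{sc}(\by)=(\bPhi_\by^{sc})^\infty(\eta)\quad(\by\in K^e).
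\end{equation}
We recall why they hold. Let $-\bphi_\ba\in H^{-1/2}(\pa K)^2$ be the traction
of $\ba+\ba^{sc}$. By Betti's representation formula \cite{M}, the single layer
potential $\mathbf S\bphi_\ba=\int_{\pa K}\bPhi(\cdot,\by)\bphi_\ba(\by)\,ds(\by)$
equals $\ba^{sc}$ in $K^e$ and $-\ba$ in $K$. As
$\bPhi(\bx,\by)^T=\bPhi(\by,\bx)$, the bilinear form
\begin{equation}\label{eq:form}
[\ba,\bb]_K:=\int_{\pa K}\bphi_\ba\cdot\bb\,ds
=-\int_{\pa K}\bphi_\ba\cdot\mathbf S\bphi_\bb\,ds
\end{equation}
is symmetric. This is \eqref{eq:rec}, because
$(\ba^{sc})^\infty(\xi)=[\ba,\be_\xi]_K$ and
$\bq\cdot\ba^{sc}(\by)=[\ba,\bPhi_\by]_K$.

\subsection{Two elementary lemmas}

\begin{lemma}\label{lem:source}
Let $K$ be a scatterer, $\by\in K^e$, and $\bw$ a radiating solution in $K^e$.
Then $\bPhi_\by^\infty+\bw^\infty$ has only finitely many zeros in $X$.
\end{lemma}

\begin{proof}
Otherwise this analytic function vanishes on $X_p$ or on $X_s$. By (R), either
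$\ddiv(\bPhi_\by+\bw)$ or $\ddiv^\perp(\bPhi_\by+\bw)$ vanishes in
$K^e\setminus\{\by\}$. But both are unbounded near $\by$, by \eqref{eq:source}.
\end{proof}

\begin{lemma}\label{lem:point}
Let $K_1\ne K_2$ be scatterers and let $G$ be the unbounded component of
$K_1^e\cap K_2^e$. After interchanging $K_1$ and $K_2$ if necessary, some point
$\by\in\pa K_1$ has an open neighbourhood $U\subset K_2^e$ with
$U\cap K_1^e\subset G$.
\end{lemma}

\begin{proof}
The exteriors differ, so we may assume $G\ne K_2^e$. Being connected, $K_2^e$
contains a point $\by\in\pa G$, which must lie on $\pa K_1$. A Lipschitz chart
at $\by$ gives a neighbourhood $U\subset K_2^e$ such that $U\cap K_1^e$ is
connected. This set meets $G$, so it lies in $G$.
\end{proof}

\section{Uniqueness}

Fix a source point $\bz$ and two arcs $\Gamma_p,\Gamma_s\subset\Sp$ of positive
length. The unknown is a scatterer $K$ with $\bz\in K^e$. The far field pattern
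of the point source together with its scattered field is
\[
v=(\bPhi_\bz+\bPhi_\bz^{sc})^\infty .
\]
The incident waves $\bd_m e^{ik_m\bx\cdot\bd}$ of \cite{JL} are
$-\be_{(-\bd,m)}$. Thus the patterns considered there are
\[
u^\infty_{mn}(\hx,\bd)=-f(\xi,\eta),\qquad v^\infty_n(\hx)=v(\xi),
\qquad\text{where }\xi=(\hx,n),\ \eta=(-\bd,m).
\]
A plane wave and a source of strength $\tau$ together produce the pattern
$u^\infty_{mn}+\tau v^\infty_n$.

\subsection{Uniqueness with three scattering strengths}\label{sec:three}

\begin{theorem}\label{thm:main}
Let $\mathcal T\subset\mathbb C$ consist of three points that are not
collinear. Then $K$ is uniquely determined by the phaseless data
\[
\big|u^\infty_{mn}(\hx,\bd)+\tau v^\infty_n(\hx)\big|,\quad
\big|v^\infty_n(\hx)\big|,\qquad
\hx\in\Gamma_n,\ \bd\in\Sp,\ \tau\in\mathcal T,\ m,n=p,s.
\]
\end{theorem}

For $K=D\cup\Omega$ and $\Gamma_n=\{\hx:\bq\cdot\hx_n\ge1/2\}$ this is
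\cite[Theorem 3.6]{JL}, since $\Omega=K\setminus D$. For $K=\Omega$ it is the
conjectured statement without an artificial body.

\begin{proof}
Suppose that $K_1\ne K_2$ have the same data, and take $G$, $\by$, $U$ from
Lemma~\ref{lem:point}. An index $j=1,2$ marks the quantities belonging to $K_j$.

The expression
\begin{equation}\label{eq:affine}
|f-\tau v|^2-|\tau|^2|v|^2=|f|^2-2\,\Re(\ov\tau f\ov v)
\end{equation}
is an affine function of $\tau\in\mathbb C=\R^2$, so its values on $\mathcal T$
determine $f\ov v$. Hence
$f_1(\xi,\eta)\ov{v_1(\xi)}=f_2(\xi,\eta)\ov{v_2(\xi)}$ for all $\eta\in X$ and
all $\xi$ on the two arcs, and by analyticity for all $\xi\in X$. The zero set
$Z$ of $v_1$ is finite by Lemma~\ref{lem:source}. With
$\gamma=\ov{v_2}/\ov{v_1}$ we obtain
\begin{equation}\label{eq:factor}
f_1(\xi,\eta)=\gamma(\xi)f_2(\xi,\eta)\quad(\xi\notin Z),\qquad
f_1(\xi,\eta)=\gamma(\eta)f_2(\xi,\eta)\quad(\eta\notin Z),
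\end{equation}
where the second identity follows from the first by the symmetry of $f_1$ and
$f_2$.

Fix $\xi_0\notin Z$ and put $c=\gamma(\xi_0)$. The function $f_2(\xi_0,\cdot)$
is the far field pattern of $\be^{sc}_{\xi_0,2}$, which has nonzero boundary
values. By (R) it does not vanish identically, so the open set
\[
Y=\{\eta\in X\setminus Z: f_2(\xi_0,\eta)\ne0\}
\]
is infinite. By \eqref{eq:factor}, $\gamma=c$ on $Y$.

Let $\eta\in Y$. Then $f_1(\cdot,\eta)=cf_2(\cdot,\eta)$ on $X$, and (R) gives
$\be^{sc}_{\eta,1}=c\,\be^{sc}_{\eta,2}$ in $G\supset U\cap K_1^e$. By the
boundary condition for $K_1$, the field $\be_\eta+c\,\be^{sc}_{\eta,2}$ has
zero trace on $U\cap\pa K_1$. It is smooth in $U$, so it vanishes at $\by$.
Taking the dot product with $\bq$ and using \eqref{eq:source} and
\eqref{eq:rec}, we find
\[
\bPhi_\by^\infty(\eta)+c\,(\bPhi^{sc}_{\by,2})^\infty(\eta)=0
\qquad\text{for all }\eta\in Y.
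\]
Since $\by\in K_2^e$ and $Y$ is infinite, this contradicts
Lemma~\ref{lem:source}.
\end{proof}

\begin{remark}
If the three strengths have equal modulus, the term $|\tau|^2|v|^2$ in
\eqref{eq:affine} is constant on $\mathcal T$, and the data $|v_n^\infty|$ can
be omitted. This applies to the strengths $\pm0.5,\ 0.5i$ in the numerical
experiments of \cite{JL}.
\end{remark}

\subsection{Uniqueness with two scattering strengths}\label{sec:two}

In \cite[Theorem 3.8]{JL} the strengths are $0$ and one real $\tau_1\ne0$. In
return, $D$ is convex, lies outside a disk containing $\Omega$, and does not
have $\omega^2$ as a Dirichlet eigenvalue. We show that $D$ can again be
removed, and that one type of wave is enough.

This needs two further properties of the direct problem. First, there are a
constant $c_0>0$ and a compact operator
$\mathbf C:H^{-1/2}(\pa K)^2\to H^{1/2}(\pa K)^2$ such that
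\begin{equation}\label{eq:garding}
\Re\int_{\pa K}\ov{\bphi}\cdot(\mathbf S+\mathbf C)\bphi\,ds
\ge c_0\|\bphi\|^2_{H^{-1/2}}
\end{equation}
for all $\bphi$; see \cite[Theorem 7.6]{M}. Second, writing $\xi'=(-\hx,n)$ for
$\xi=(\hx,n)$, we have the forward scattering theorem
\begin{equation}\label{eq:optical}
\Im f(\xi',\xi)=-\int_X\kappa(\eta)|f(\eta,\xi)|^2\,ds(\eta)<0,
\qquad \kappa=\frac{k_n^2}{8\pi\omega^2}\ \text{ on }X_n.
\end{equation}
Indeed, $\be_{\xi'}=-\ov{\be_\xi}$ gives
$f(\xi',\xi)=\int_{\pa K}\bphi\cdot\ov{\mathbf S\bphi}\,ds$ with
$\bphi=\bphi_{\be_\xi}$, and one inserts
$\Im\bPhi(\bx,\by)=\int_X\kappa(\eta)\,\ov{\be_\eta(\bx)}\,\be_\eta(\by)^T\,ds(\eta)$.

Fix $n\in\{p,s\}$ and let $\mathcal A$ be the linear span of the $\be_\xi$,
$\xi\in X_n$. It is closed under conjugation. The next lemma is a singular
source argument in the spirit of \cite{GS,HKS,KS}.

\begin{lemma}\label{lem:one}
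If two scatterers satisfy $|[\ba,\ba]_{K_1}|=|[\ba,\ba]_{K_2}|$ for all real
valued $\ba\in\mathcal A$, then $K_1=K_2$.
\end{lemma}

\begin{proof}
Otherwise take $G$ and $\by$ from Lemma~\ref{lem:point}, and points
$\by_l\in G$ tending to $\by$. Let $L=\grad$ if $n=p$, and $L=\grad^\perp$ if
$n=s$. Put $\bb_l=LH_0^{(1)}(k_n|\cdot-\by_l|)$.

Each $\bb_l$ lies in the closure of $\mathcal A$ in
$H^1(K_1)^2\times H^1(K_2)^2$. To see this, let $\ell$ be a bounded functional
annihilating $\mathcal A$. The distribution $\psi\mapsto\ell(L\psi)$ is
supported in $\ov{K_1}\cup\ov{K_2}$ and annihilates all scalar plane waves of
wave number $k_n$. Its convolution with $H_0^{(1)}(k_n|\cdot|)$ therefore has
zero far field pattern and vanishes in $G$. In particular $\ell(\bb_l)=0$.

Let $\ba_l=\Im\bb_l/\|\Im\bb_l\|_{H^1(K_1)}$. On solutions, the map
$\ba\mapsto\bphi_\ba$ is bounded from $H^1(K_j)^2$ to $H^{-1/2}(\pa K_j)^2$, so
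the hypothesis extends to $\ba_l$ by approximation. The denominators tend to
infinity by Fatou's lemma, because $|\bx-\by|^{-2}$ is not integrable over
$K_1$. Hence $\ba_l\to0$ strongly in $H^1(K_2)^2$ and weakly in $H^1(K_1)^2$.
Let $\bphi_l$ be the density of $\ba_l$ on $\pa K_1$. Then $\bphi_l\to0$ weakly
and, as $\ba_l$ is real,
\[
\Big|\int_{\pa K_1}\ov{\bphi_l}\cdot\mathbf S\bphi_l\,ds\Big|
=|[\ba_l,\ba_l]_{K_1}|=|[\ba_l,\ba_l]_{K_2}|\to0.
\]
By \eqref{eq:garding}, $\bphi_l\to0$ strongly. Thus
$\ba_l=-\mathbf S\bphi_l\to0$ in $H^1(K_1)^2$, although its norm is $1$.
\end{proof}

\begin{theorem}\label{thm:two}
Fix $n\in\{p,s\}$ and $\tau_1\in\R\setminus\{0\}$. Then $K$ is uniquely
determined by the phaseless data
\[
\big|u^\infty_{nn}(\hx,\bd)+\tau v^\infty_n(\hx)\big|,\quad
\big|v^\infty_n(\hx)\big|,\qquad
\hx\in\Gamma_n,\ \bd\in\Sp,\ \tau\in\{0,\tau_1\}.
\]
\end{theorem}

\begin{proof}
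Let $K_1,K_2$ have the same data. The functions
$h_j(\xi,\eta)=f_j(\xi,\eta)\ov{v_j(\xi)}$ are real analytic on the torus
$X_n\times X_n$. By \eqref{eq:affine} they have equal real parts and equal
moduli on an open subset. Hence $(h_1-h_2)(h_1-\ov{h_2})=0$, and one factor
vanishes identically. Accordingly, $f_1=\gamma(\xi)f_2$ with
$\gamma=\ov{v_2}/\ov{v_1}$, or $f_1=\gamma(\xi)\ov{f_2}$ with
$\gamma=v_2/\ov{v_1}$. By \eqref{eq:optical}, $f_2(\xi_0,\cdot)$ has finitely
many zeros on $X_n$ for each $\xi_0\in X_n$. As in \eqref{eq:factor}, symmetry
then shows that $\gamma$ equals a constant $c$ on $X_n$ outside a finite set.
Here $|c|=1$, since $|v_1|=|v_2|$. In the first case, Lemma~\ref{lem:one} gives
$K_1=K_2$.

It remains to exclude the second case, in which
\[
f_1=c\,\ov{f_2}\ \text{ on }X_n\times X_n,\qquad
v_1=c\,\ov{v_2}\ \text{ on }X_n.
\]
As in \cite{JL,XZZ2}, we turn conjugation into reflection through the origin.
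Since $\ov{\be_\xi(\bx)}=\be_\xi(-\bx)$, we have
$[\ov{\be_\xi},\ov{\be_\eta}]_{-K_2}=f_2(\xi,\eta)$. Therefore
$[\ba,\ba]_{K_1}=c\,\ov{[\ba,\ba]_{-K_2}}$ for real $\ba\in\mathcal A$, and
Lemma~\ref{lem:one} gives $K_1=-K_2$. For the same reason,
$\ov{v_2}-\bPhi_{-\bz}^\infty$ is the far field pattern of a single layer
potential on $-\pa K_2=\pa K_1$. Consequently
\[
\bPhi_\bz^\infty-c\,\bPhi_{-\bz}^\infty+\bw^\infty=0\quad\text{on }X_n
\]
for some radiating solution $\bw$ in $K_1^e$. Apply (R) in
$K_1^e\setminus\{\bz,-\bz\}$. The singularity \eqref{eq:source} at $\bz$ has to
cancel, which forces $\bz=\mathbf 0$ and $c=1$. But then $f_1=\ov{f_2}$ on
$X_n\times X_n$, contrary to \eqref{eq:optical}.
\end{proof}

\section{Concluding remarks}

The data enter the proof of Theorem~\ref{thm:main} only through
\eqref{eq:factor}. A rigid body is thus determined by its far field patterns
even when they are known only up to an arbitrary nonzero factor depending on
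the direction and type of the observed wave. The argument gives no stability
estimate.

For an external force $\mathbf F\in L^2(\R^2)^2$ of compact support there is no
unknown factor, and \cite[Theorems 3.2 and 3.4]{JL} reduce to the three-distance
principle of \cite{JL}. The far field pattern is
$\hx_n\cdot\widehat{\mathbf F}(k_n\hx)$, and the data are its distances to three
known points $-\tau\bPhi_\bz^\infty(\hx,n)$. Here either $\bz$ is fixed and
$\tau\in\mathcal T$, or $\tau\in\{0,\tau_1\}$ with
$\tau_1\in\mathbb C\setminus\{0\}$ and $\bz$ is one of two distinct points
$\bz_0,\bz_1$. The three points are collinear only if $\bq\cdot\hx_n=0$ or, in
the second setting, $k_n\hx\cdot(\bz_0-\bz_1)\in\pi\mathbb Z$. This excludes
finitely many directions at each frequency. As $\omega$ ranges over an
interval, the entire functions
$\boldsymbol\zeta\cdot\widehat{\mathbf F}(\boldsymbol\zeta)$ and
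$\boldsymbol\zeta^\perp\cdot\widehat{\mathbf F}(\boldsymbol\zeta)$ are therefore
determined on open subsets of $\R^2$, and they determine $\mathbf F$.

\end{document}
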